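# On Testing Dynamic Environments: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Goldreich and Ron on objects that move on a line and stop upon collision. The theorem asserts that such an evolution can be tested nonadaptively in time poly(1/ε), for every size and duration of the environment. The original proof repairs the tested environment in five stages, one for each check of the tester. Our tester instead estimates the distance to a small family of evolutions that are legal by construction. Its analysis rests on one explicit formula, which describes objects piling up against a wall.

We also give a short proof of their other main positive result, the sublinear testability of linear rules. This proof counts strings with a forbidden digit, and works over every finite field.

**Keywords:** Property Testing, cellular automata, moving objects, dynamic programming, linear rules.

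## 1 Introduction

We revisit the problem of testing whether an environment evolves according to a fixed local rule, which was introduced by Goldreich and Ron [GR14]. Their most involved result is a tester for moving objects whose complexity is independent of the size of the environment. Our main purpose is to prove this result simply. The only outside facts that we use are standard tail inequalities.

### 1.1 The basic model

An *environment* is a function $\mathtt{ENV}:\{0,\ldots,t\}\times[n]^d\to\Sigma$, where $\mathtt{ENV}_j(i)$ is the (fully visible) state of location $i$ at time $j$. It is *legal* if it evolves by the given rule from a permitted initial configuration. The distance between two environments is the fraction of entries on which they differ.

A *tester* gets $t,n,\epsilon$ and oracle access to $\mathtt{ENV}$. With probability at least $2/3$, it must accept if $\mathtt{ENV}$ is legal, and reject if $\mathtt{ENV}$ is $\epsilon$-far from every legal environment. It is *time-conforming* if it makes its queries in chronological order. Our testers are nonadaptive, so sorting their queries makes them time-conforming. Operations on an index (sampling it, arithmetic, scanning its digits) have unit cost, as does writing it in a query.

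**Moving objects.** Here $d=1$ and $\Sigma=\{-1,0,+1,\perp\}$. The states $\pm1$ denote an object moving in that direction, $0$ denotes a standing object, and $\perp$ denotes a vacancy. In each step, a moving object aims at the next location in its direction. It advances if that location is vacant and no other object aims at it. Otherwise it stays and becomes a standing object forever. Objects may leave $[n]$, and none enter it. The permitted initial configurations are the *spaced* ones, in which no two moving objects are adjacent.

**Linear rules.** Here $\Sigma$ is a finite field, and
$$\mathtt{ENV}_{j+1}(i)=\beta+\sum_{\sigma\in\{-1,0,1\}^d}\alpha_\sigma\,\mathtt{ENV}_j(i+\sigma).$$
The initial configuration is zero outside $[n]^d$, the rule acts on $\mathbb{Z}^d$, and only $[n]^d$ is observed. This is the convention used in the analysis of [GR14, Sec. 5.2], whose dependency sets are translation invariant. (We make no claim about the variant that resets the outside locations to zero after every step.)

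### 1.2 The results and their proofs

The main result is Theorem 1.8 of [GR14], in the full form stated there as Theorem 6.6.

**Theorem 1.1** (testing moving objects): *For all $t$ and $n$, evolution according to the moving-objects rule has a nonadaptive (two-sided error) tester of total time complexity* $\mathrm{poly}(1/\epsilon)$.

The only earlier proof that we know of is the one by Goldreich and Ron. Their tester checks five necessary conditions, and their analysis enforces these conditions one after another, each time preserving the previous ones. This requires estimating a matching distance, uncrossing trajectories, bounding vertex covers, and rerouting objects to fill gaps.

Our proof repairs nothing. A legal evolution splits into disjoint intervals, each containing one train of objects that piles up against a wall or leaves the environment. Short intervals freeze early. Long intervals are few, so their endpoints can be rounded to a coarse grid. The tester therefore looks for the best description of $\mathtt{ENV}$ by grid intervals, which is a shortest path problem. Soundness is immediate, because every such description is a legal evolution.

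Optimizing over a family of reference objects by dynamic programming is a known method. It was used to test images by Berman, Murzabulatov and Raskhodnikova [BMR15], and the recursion over breakpoints goes back to Bellman [Bel61]. Nakar and Ron [NR21] use a coarse grid to predict the evolution of threshold rules. Describing a queue by cumulative counts, as in Eq. (1) below, is familiar from traffic theory [New93]. Cutting the line into pieces of length $\Theta(t/\epsilon)$ is taken from [GR14].

The second result is Theorem 1.7 (restated as Theorem 5.5) of [GR14], where it is proved for fields of prime order. The extension to all finite fields is asked for in Open Problem 5.6 of that paper.

**Theorem 1.2** (testing linear rules): *For every $d\ge1$ and finite field $\Sigma$ there is $\gamma<d$ such that every linear rule over $\Sigma$ has a nonadaptive one-sided error tester of total time complexity $O(\min(n,t)^\gamma/\epsilon)$.*

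Here we keep the approach of [GR14], which is to show that a typical entry depends on few initial values. We replace the recurrences that establish this by a count of digit strings. The self-similarity behind both arguments is classical (see Willson [Wil87]). Garbe [Gar13, Thm. 3.9] uses a closely related count for one dimension and the binary field.

### 1.3 Organization

Theorem 1.1 is proved in Section 2, and Theorem 1.2 in Section 3. The two sections are independent.

## 2 Environments of Moving Objects

We view $\mathtt{ENV}$ as an array whose rows are times and whose columns are locations. The rule is *local*: the next state of a location is determined by the current states within distance $2$ of it. Hence, changing one initial state affects only the columns within distance $2t$.

### 2.1 The evolution of a single train

Fix a spaced configuration and let it evolve forever. Objects never change their order. We may imagine that an object that leaves $[n]$ keeps moving. It blocks nobody, since objects moving in the same direction keep their initial distance, which is at least $2$.

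A *train* is a maximal sequence of consecutive objects that initially move in the same direction. Its *territory* is the smallest interval containing all the locations of $[n]$ that it visits. We discuss trains that move right; the other case is symmetric.

Let $X$ be the set of initial locations of such a train. Define its *wall* $c$ so that its rightmost object stops at $c-1$, with $c=\infty$ if that object never stops. The territory is then $[\min X,c)\cap[n]$. For $i\le c$, define
$$F_{X,c}(j,i)=|X\cap(i-j,\infty)|-(c-i),\qquad
P_{X,c}(j,i)=\begin{cases}0&\text{if }F_{X,c}(j,i)\ge0,\\ +1&\text{if }F_{X,c}(j,i)<0\text{ and }i-j\in X,\\ \perp&\text{otherwise.}\end{cases}\tag{1}$$
In words, $F_{X,c}$ compares the number of objects that would have passed $i$ by time $j$, if unobstructed, with the distance from $i$ to the wall.

**Claim 2.1** (the structure of legal evolutions):

1. *The territories are pairwise disjoint, and no object visits the territory of a train to which it does not belong.*
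2. *For every $i<c$, the value $P_{X,c}(j,i)$ is the state of the train's object at location $i$ at time $j$, or $\perp$ if there is no such object.*

**Proof:** By maximality, the objects immediately to the left and right of the train (if they exist) never move right. The left one therefore stays to the left of $\min X$. The right one always stays to the right of the train, which eventually reaches $c-1$, so it is never to the left of $c$. Since order is preserved, Part 1 follows.

For Part 2, write $X=\{s_1>s_2>\cdots\}$. By induction on $r$, the $r$-th object moves until it reaches $c-r$, and then stops (if $c=\infty$, it never stops). For $r=1$ this is the definition of $c$. For $r>1$, only object $r-1$ can block object $r$, and only by occupying the adjacent location. The two remain at distance at least $2$ until object $r-1$ reaches its final location $c-r+1$, so object $r$ is blocked exactly at $c-r$.

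Thus, at time $j$, object $r$ is moving at $s_r+j$ if $s_r+j\le c-r$, and is standing at $c-r$ otherwise. So location $i=c-r$ holds a standing object of the train if and only if $r\le|X|$ and $s_r>i-j$. This is equivalent to $F_{X,c}(j,i)\ge0$. Likewise, location $i$ holds a moving object of the train if and only if $i-j=s_r$ for some $r\le c-i$. Since $i-j=s_r$ implies $F_{X,c}(j,i)=r-1-(c-i)$, this is the second case of Eq. (1). ■

The next fact says that small errors in $F$ rarely affect $P$. We use it both for rounding errors and for sampling errors.

**Fact 2.2** (stability): *If $X$ contains no two consecutive integers, then for every $j$ and $\Delta\ge0$, at most $4\Delta+2$ locations $i$ satisfy $|F_{X,c}(j,i)|\le\Delta$.*

**Proof:** We may assume that $c$ is finite. The difference $F_{X,c}(j,i+1)-F_{X,c}(j,i)$ is $0$ if $i+1-j\in X$, and is $1$ otherwise. It is never $0$ twice in a row, so each integer value is taken at most twice. ■

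### 2.2 A two-sided error tester

Let $k=\lceil 50/\epsilon\rceil$. We assume for now that $t\ge k^3$, and treat smaller $t$ at the end of this section. There is no assumption on $n$.

Let $w=\lfloor t/k^2\rfloor\ge k$. Partition $[n]$ into *blocks* of $w$ consecutive locations, and group these into *windows* of $k^3$ consecutive blocks. (The last block and the last window may be shorter.) A *segment* is a nonempty union of consecutive blocks of one window.

**Templates and plans.** Let $M$ be the set of locations $s$ such that $\mathtt{ENV}_0(s)=+1$ and neither neighbor of $s$ holds a moving object in $\mathtt{ENV}_0$. Each segment $I=[a,b]$ has at most five *templates*, which are functions on $\{0,\ldots,t\}\times I$.

- The *static template* equals $0$ throughout column $i$ if $\mathtt{ENV}_t(i)=0$, and equals $\perp$ throughout that column otherwise.
- If $|I|\ge k$, there is a *right template* $P_{M\cap[a,c),\,c}$ with $c=b$. When $b=n$, we also allow $c=\infty$.
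- The *left templates* are defined by mirror symmetry. They use the left-moving objects and a wall at $a$, and may have no wall when $a=1$.

A *plan* is an environment obtained by partitioning $[n]$ into segments and using one template on each. Let $D$ be the distance from $\mathtt{ENV}$ to the nearest plan. Define $D_W$ in the same way for the columns of a window $W$. The choices in different windows are independent, so $D=\sum_W\frac{|W|}{n}D_W$.

**The tester.** The tester estimates $D$ as follows.

1. Select $2k^2$ locations of $[n]$ uniformly and independently, and take the windows containing them.

2. For each template $H$ of each segment $I$ in these windows, perform $O(k^2\log k)$ independent trials. A trial selects a uniform $(j,i)\in\{0,\ldots,t\}\times I$, evaluates $H(j,i)$, and compares it with $\mathtt{ENV}_j(i)$. In this evaluation, the count $|X\cap(i-j,\infty)|$ of Eq. (1) is replaced by an estimate based on $O(k^2\log k)$ random locations of $I$. The rest of the evaluation takes $O(1)$ queries. Let $e(H)$ be the fraction of trials that find a disagreement.

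3. For each selected window $W$, compute the minimum of $\sum_I\frac{|I|}{|W|}\,e(H_I)$ over all partitions of $W$ into segments $I$ with templates $H_I$. This is a shortest path computation, with block boundaries as vertices and templates as edges directed from left to right.

4. Accept if and only if the average $\widetilde D$ of these $2k^2$ minima is at most $36/k$.

A window has at most $5k^6$ templates, so the running time is $\mathrm{poly}(k)$. The queries depend only on the coins of the tester.

**Claim 2.3** (soundness): *Every plan is legal.*

**Proof:** Consider a right template $P_{X,c}$ on its own. Place right-moving objects at $X$ and, if $c$ is finite, a standing object at $c$. By Claim 2.1, this configuration evolves as the template prescribes (note that $P_{X,c}(j,c)=0$). The same holds for left templates, and trivially for static ones.

Now concatenate the initial configurations of the templates in a plan. The result is spaced, since each of its moving objects is a moving object of $\mathtt{ENV}_0$ that has no moving neighbor there. No object ever aims at a location of another segment, so the segments evolve independently. ■

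**Claim 2.4** (completeness): *If $\mathtt{ENV}$ is legal, then $D\le27/k$.*

**Proof:** We construct a plan and account for its errors in three parts.

*Separating the windows.* Modify $\mathtt{ENV}_0$ by writing a standing object in the last location of every window except the last one. Let $E$ be the resulting legal evolution. By locality, $E$ and $\mathtt{ENV}$ differ in at most $(4t+1)\cdot n/(k^3w)\le 8n/k$ columns, where we used $t<2k^2w$. We charge $8/k$ for these columns. In all other columns, it suffices to compare the plan with $E$. By Claim 2.1, each territory of $E$ avoids the modified locations, and so lies within a window.

*Long territories.* Call a territory of $E$ *long* if it has more than $kw$ locations. There are at most $n/(kw)$ long territories. Let $J$ be one of them, belonging, say, to a right-moving train with initial locations $X$ and wall $c$. Since $\mathtt{ENV}_0$ is spaced and agrees with $E_0$ on $J$, we have $X=M\cap J$.

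Let $I=[a,b]$ be the union of the blocks contained in $J$. It misses fewer than $w$ locations at each end of $J$, so $|I|\ge k$. If $c$ is finite, set $c'=b$, and note that $|c-c'|\le w$. Otherwise $b=n$, and we set $c'=\infty$. On $I$ we use the template $P_{X',c'}$, where $X'=M\cap[a,c')$.

We have $X'\subseteq X$ and $|X\setminus X'|\le2w$. Hence $F_{X,c}$ and $F_{X',c'}$ differ by at most $3w$ (or both equal $-\infty$). By Claim 2.1, $E$ equals $P_{X,c}$ on $J$. So the template can differ from $E$ at $(j,i)$ only if
$$|F_{X,c}(j,i)|\le3w\qquad\text{or}\qquad i-j\in X\setminus X'.$$
By Fact 2.2, this happens at most $14w+2$ times in each row. Counting all of $J\setminus I$ as wrong, we get at most $18w$ errors per row in $J$. All long territories together therefore contribute at most $18/k$.

*The rest.* We use the static template on every remaining block. An object cannot move for $kw$ steps within a territory that is not long. Hence, outside the long territories, each column of $E$ is constantly $0$ or constantly $\perp$ from time $kw$ on. If $\mathtt{ENV}$ agrees with $E$ on such a column, then the static template errs there at most $kw\le t/k$ times. This contributes at most $1/k$. ■

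**Claim 2.5** (accuracy): *For every $\mathtt{ENV}$, with probability at least $3/4$ we have $|\widetilde D-D|\le9/k$.*

**Proof:** Consider one trial on a segment $I$ in which a count is estimated; in this case $|I|\ge k$. By Hoeffding's inequality, the estimate is within $|I|/k$ of the count, except with probability $1/k$. Such an estimate gives the correct value of $H(j,i)$ unless $|F_{X,c}(j,i)|\le|I|/k$. By Fact 2.2, the latter event has probability at most $4/k+2/|I|\le6/k$. So every trial evaluates $H$ correctly, except with probability $7/k$.

By Hoeffding's inequality again, $e(H)$ is within $8/k$ of the distance between $H$ and $\mathtt{ENV}$ on $\{0,\ldots,t\}\times I$, except with probability $k^{-10}$. At most $10k^8$ templates are examined, so all these estimates are good except with probability $10/k^2<1/8$. In that case, each minimum in Step 3 is within $8/k$ of the corresponding $D_W$.

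Finally, the selected values $D_W$ are $2k^2$ independent variables in $[0,1]$ with mean $D$. By Chebyshev's inequality, their average is within $1/k$ of $D$, except with probability $1/8$. ■

**Conclusion: Deriving Theorem 1.1 for $t\ge k^3$.** Suppose that $|\widetilde D-D|\le9/k$. If $\mathtt{ENV}$ is legal, then $\widetilde D\le36/k$ by Claim 2.4, and the tester accepts. If $\mathtt{ENV}$ is $\epsilon$-far from legal, then $D\ge\epsilon\ge50/k$ by Claim 2.3. So $\widetilde D\ge41/k$, and the tester rejects.

**Conclusion: Deriving Theorem 1.1 for $t<k^3$.** Here we can afford to read entire columns. Call column $i$ *faulty* if $\mathtt{ENV}_0(i)$ and $\mathtt{ENV}_0(i+1)$ are both moving objects, or if some $\mathtt{ENV}_{j+1}(i)$ differs from the value that the rule derives from $\mathtt{ENV}_j$. This can be checked with $O(t+1)$ nonadaptive queries. The tester checks $\lceil2(4t+1)/\epsilon\rceil$ random columns, and rejects if one is faulty. It always accepts legal environments.

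Suppose that a $\rho$ fraction of the columns are faulty. Delete the objects of $\mathtt{ENV}_0$ in these columns, and let the resulting spaced configuration evolve. By locality and induction on $j$, its row $j$ agrees with $\mathtt{ENV}_j$ at all locations farther than $2j$ from every faulty column. Thus $\mathtt{ENV}$ is $(4t+1)\rho$-close to legal. If it is $\epsilon$-far, then $\rho\ge\epsilon/(4t+1)$, and the tester rejects with probability at least $1-e^{-2}$. This completes the proof of Theorem 1.1. ■

## 3 Linear Rules

Let $f(z)=\sum_\sigma\alpha_\sigma z^\sigma$, a Laurent polynomial in $z=(z_1,\ldots,z_d)$. Let $c_j(v)$ be the coefficient of $z^v$ in $f^j$; it vanishes when the max-norm $\|v\|$ exceeds $j$. Set $m=\min(n,t)$. By induction on $j$, an environment is legal if and only if all its entries satisfy
$$\mathtt{ENV}_j(i)=\beta\sum_{r=0}^{j-1}f(1,\ldots,1)^r+\sum_{\|v\|\le m}c_j(v)\,\mathtt{ENV}_0(i+v).\tag{2}$$

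Let $B=|\Sigma|^2\ge4$, and define $\eta\in(0,1)$ by $B^{2-\eta}=B^2-1$. If $Q$ is a power of $B$, then raising to the power $Q$ is additive and fixes $\Sigma$. Writing $z^Q=(z_1^Q,\ldots,z_d^Q)$, we get
$$f(z)^j=f(z^Q)^{\lfloor j/Q\rfloor}\cdot f(z)^{j\bmod Q}.\tag{3}$$

**Claim 3.1** (few coefficients are nonzero): *For every integer $T\ge1$ and real $R\ge1$, there are $O(T\cdot R^{d-\eta})$ pairs $(j,v)$ with $0\le j<T$, $\|v\|\le R$ and $c_j(v)\ne0$.*

**Proof:** We may assume that $R\le T$. Choose $q=B^K$ with $q\le R<Bq$. Suppose that $c_j(v)\neq0$, and write $j\bmod q$ and $v_1\bmod q$ in base $B$.

We claim that there is no position $\ell\in\{0,\ldots,K-1\}$ in which the first number has digit $0$ and the second has digit $1$. Indeed, let $Q=B^{\ell+1}$. By Eq. (3), $v_1$ is within distance $j\bmod Q$ of a multiple of $Q$. But these digits would give $j\bmod Q<B^\ell$ and $v_1\bmod Q\in[B^\ell,2B^\ell)$, a contradiction.

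Hence $(j\bmod q,\,v_1\bmod q)$ takes at most $(B^2-1)^K=q^{2-\eta}$ values. Each value arises from $O(TR^d/q^2)$ pairs $(j,v)$, and $q=\Theta(R)$. ■

**Computing the coefficients.** Given $j$, let $g_\ell$ be the part of $f^{\lfloor j/B^\ell\rfloor}$ whose exponents have norm at most $1+m/B^\ell$. Then $g_\ell=1$ when $B^\ell>j$, and $g_0$ contains all coefficients needed in Eq. (2).

We obtain $g_\ell$ by truncating $g_{\ell+1}(z^B)\cdot f(z)^r$, where $r$ is digit $\ell$ of $j$ in base $B$. This is correct by Eq. (3), since $\|Bu+e\|\le1+m/B^\ell$ and $\|e\|\le B-1$ imply $\|u\|\le1+m/B^{\ell+1}$. With polynomials stored as lists of nonzero terms, the step takes time nearly linear in the size of $g_{\ell+1}$.

As long as $B^\ell>m$, all exponents lie in $\{-1,0,1\}^d$, so these steps amount to one scan of the digits of $j$ by a finite automaton. There are $O(1+\log m)$ other steps. For a uniform $j\in\{0,\ldots,t\}$, the number $\lfloor j/B^\ell\rfloor$ takes each of its $T=\lceil(t+1)/B^\ell\rceil$ values with probability at most $2/T$. By Claim 3.1, each $g_\ell$ therefore has expected size $O(m^{d-\eta})$. Thus Eq. (2) can be checked at a random entry in expected time $O(m^\gamma)$, where $\gamma=d-\eta/2$.

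**Conclusion: Deriving Theorem 1.2.** The tester checks Eq. (2) at $\lceil2/\epsilon\rceil$ random entries, and rejects if it finds a violation. It computes all the coefficients first, and accepts without querying if this takes more than ten times the bound on its expected time. The tester is nonadaptive, runs in time $O(m^\gamma/\epsilon)$, and always accepts legal environments.

The right-hand side of Eq. (2) defines a legal environment. So if $\mathtt{ENV}$ is $\epsilon$-far from legal, then at least an $\epsilon$ fraction of its entries violate the equation. The tester then rejects with probability at least $1-e^{-2}-0.1>2/3$. ■

## 4 Directions for Further Research

We did not try to optimize the exponents. The tester of Section 2 runs in time $\widetilde O(\epsilon^{-12})$, and for the one-dimensional binary case our $\gamma$ is larger than the value $0.8$ obtained in [GR14].

Claim 2.1 relies on the fact that objects on a line keep their order. It would be interesting to find a family of plans for movement in two or more dimensions (cf. [GR14, Open Problem 6.10]).
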